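\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\js}{\langle s\rangle}
\renewcommand{\Re}{\operatorname{Re}}
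\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\bf LQR based $\omega$-stabilization of a heat equation\\[1ex]
with a general memory kernel}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a heat equation with memory on a bounded open subset of $\RR^d$, with Dirichlet boundary conditions, diffusion coefficient $\eta>0$ and $m$ interior inputs. The scalar memory kernel $k$ is only required to have a Laplace transform $\hat k$ that converges absolutely on some half-plane. Let $\omega_0$ be the supremum of all $\gamma$ for which $1/(\eta+\hat k)$ has a bounded analytic extension to $\Re s>-\gamma$. We prove that the solution and the input can be made to decay, from every initial state, at a common rate larger than a given $\omega>0$ if and only if $\omega<\omega_0$ and finitely many rank conditions hold. Under these conditions we consider an LQR problem whose state weight is coercive in the temperature. We approximate it using Galerkin subspaces and uniform rational approximations of $1/(\eta+\hat k)$. The finite-dimensional Riccati solutions converge strongly, the gains converge in norm, and each sufficiently accurate gain is realized by a finite-dimensional controller which achieves the required rate. When the state weight involves the temperature alone, the Riccati solutions converge in operator norm, with an error of the order of the spatial error plus the kernel error. The main theorem of Sistla, Akram, Mitra and Natarajan, which concerns $k(t)=e^{-\kappa t}$, is a special case.
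\end{abstract}

\noindent{\bf Keywords}. Galerkin approximation, Hautus test, memory kernel, optimal decay rate, rational approximation, Riccati equation

\section{Introduction}

Let $\Omega\subset\RR^d$ be a nonempty bounded open set. No regularity of its boundary is needed. This paper concerns the controlled equation
\begin{align}
&y_t(\xi,t)-\eta\Delta y(\xi,t)-\int_0^t k(t-\tau)\Delta y(\xi,\tau)\dd\tau=\sum_{i=1}^m b_i(\xi)u_i(t)\quad\text{in }\Omega\times(0,\infty),\label{pde}\\
&y(\xi,t)=0\quad\text{on }\partial\Omega\times(0,\infty),\qquad y(\cdot,0)=y^0\in L^2(\Omega).\label{bc}
\end{align}
The constant $\eta$ is positive, the shape functions $b_i\in L^2(\Omega)$ are real and the $u_i$ are the inputs. We call $y$ the temperature. The kernel $k$ is real and measurable, and our only hypothesis on it is
\begin{equation}\label{ker}
\int_0^\infty e^{-\sigma t}|k(t)|\dd t<\infty\quad\text{for some }\sigma\in\RR.
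\end{equation}
So $k$ may be singular or discontinuous, and it may change sign or grow. We want to find all the rates $\omega>0$ that can be exceeded using the $m$ inputs and, for each of them, to compute a controller from a matrix Riccati equation.

For $k(t)=e^{-\kappa t}$ with $\kappa>0$, Sistla, Akram, Mitra and Natarajan \cite{SAMN} rewrite \eqref{pde} as a parabolic PDE coupled with an ODE. Their main result \cite[Theorem 4.5]{SAMN} assumes a $C^2$ boundary, a rate $\omega<\kappa+1/\eta$, a Hautus condition and a coercive state weight. It says that Galerkin approximations of a linear quadratic regulator (LQR) problem give Riccati solutions that converge strongly, and gains that converge in norm and eventually stabilize the PDE. Sistla and Natarajan \cite{SN} obtain the analogous result for a 1D equation with advection and insulated ends. Natarajan and Paunonen \cite[Remark 4.2]{NP} note that their reduced-order controller design applies to the system in \cite{SAMN}. In all these works the kernel is a single exponential. Khan, Mahajan and Rodrigues \cite{KMR} allow positive kernels and use explicit feedbacks with sufficiently many actuators. They prove exponential decay for exponential kernels and leave the rate for weakly singular kernels open.

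More general kernels appear in an older literature. Da Prato and Lunardi \cite{DL} characterize stabilizability by a Hautus condition, under hypotheses which guarantee that the spectrum determines the growth of the solutions. Da Prato and Ichikawa \cite{DI} solve LQR problems for parabolic integrodifferential equations on a product space. That the kernel can limit the effect of feedback is known from viscoelasticity, see \cite{DM}, \cite{HW}, and approximation schemes for viscoelastic control systems are studied in \cite{BLM}. We know of no earlier result which, under \eqref{ker} alone, identifies the attainable rates or proves the convergence of computed LQR gains.

The usual convergence theory for the LQR approximation of parabolic systems \cite{BK}, \cite[Chapter 4]{LT}, \cite{BR} is built on analytic semigroups. For a general kernel we store the past in a history variable, as in \cite{Daf}, and the resulting semigroup is not analytic. Moreover, the memory itself has to be approximated. We therefore work in the frequency domain and borrow two known ideas. One is to compare systems through their coprime factors, see \cite{Mor}. The other is to express the Riccati operator by a least squares formula, see \cite{LT}, \cite{WW}.

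In this article everything is organized around the function $r=1/(\eta+\hat k)$ and the abscissa $-\omega_0$ up to which it stays bounded and analytic. Theorem \ref{nec} shows that no rate above $\omega_0$ can be reached for both $y$ and $u$, even in open loop. Its proof uses Montel's theorem on omitted values, with the eigenvalues of the Laplacian supplying these values. The main result is Theorem \ref{main}. For $0<\omega<\omega_0$, under a Hautus condition and for state weights that are coercive in $y$, it extends \cite[Theorem 4.5]{SAMN} to every kernel satisfying \eqref{ker}, with space and memory discretized together. For state weights involving only $y$ it also gives an error bound in operator norm. Theorem \ref{equiv} realizes the computed gain by a finite-dimensional controller and shows that the conditions on $\omega$ and $b_i$ are necessary and sufficient.

Section \ref{s2} formulates the problem. Section \ref{s3} treats well-posedness and the necessary conditions, and Section \ref{s4} contains the controller design. Two classes of kernels are worked out in Section \ref{s5}, and Section \ref{s6} lists what remains open.

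\medskip
\noindent{\bf Notations and definitions}. All spaces are complex. We write $\CC^+_\sigma=\{s\in\CC\mid\Re s>\sigma\}$ and $\js=1+|s|$. The norm in $\cL(Y_1,Y_2)$ is $\|\cdot\|_{Y_1\to Y_2}$. Let $H=L^2(\Omega)$ and let $W=H^1_0(\Omega)$, with norm $\|\nabla f\|_{L^2}$. The Dirichlet Laplacian $L=-\Delta$ is a positive self-adjoint operator on $H$ with compact inverse, and it extends to an isometry of $W$ onto its dual $W'$. Its eigenvalues are $0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\psi_j$. We define $b\in\cL(\CC^m,H)$ by $b\alpha=\sum_i\alpha_ib_i$.

For a Hilbert space $Y$ and an interval $I$, let $L^2_\gamma(I;Y)=\{f\mid e^{\gamma t}f\in L^2(I;Y)\}$. We omit $I$ when $I=(0,\infty)$. A hat denotes the Laplace transform of the restriction of a function to $(0,\infty)$. By the Paley--Wiener theorem, this transform identifies $L^2_\gamma(Y)$ with the Hardy space $H^2(\CC^+_{-\gamma};Y)$. The latter is a closed subspace of the $Y$-valued $L^2$ space on the line $\Re s=-\gamma$.

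\section{Problem statement}\label{s2}

A solution of \eqref{pde}--\eqref{bc} is a function $y\in C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);W)$ with $y(0)=y^0$ and $\dot y+L(\eta y+k*y)=bu$ in $W'$. Fix $\sigma_0>0$ such that $\int_0^\infty e^{-\sigma_0t}|k(t)|\dd t\le\eta/2$. Then
\[
r(s)=\frac1{\eta+\hat k(s)}
\]
is bounded on $\overline{\CC^+_{\sigma_0}}$. By the Riemann--Lebesgue lemma, it tends to $1/\eta$ as $|s|\to\infty$ in this half-plane. Define
\begin{equation}\label{om0}
\omega_0=\sup\{\gamma\in\RR\mid r\text{ has a bounded analytic extension to }\CC^+_{-\gamma}\}\in(-\infty,\infty].
\end{equation}
The extension is again denoted by $r$. If $k(t)=e^{-\kappa t}$, then $r(s)=(s+\kappa)/(\eta(s+\kappa)+1)$ and $\omega_0=\kappa+1/\eta$, which is the constant in \cite{SAMN}. In particular, $\omega_0$ can exceed the decay rate of $k$.

Theorem \ref{nec} will show that only rates $\omega<\omega_0$ need to be considered. So fix
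\[
0<\omega<\gamma<\omega_0 .
\]
To reach rates above the decay rate of $k$, we store the history of $w=\eta y+k*y$ instead of that of $y$. Let $r(\partial)$ be the shift-invariant operator on $L^2_\gamma(\RR;W)$ with symbol $r$. It is causal and its norm is at most $\sup_{\CC^+_{-\gamma}}|r|$. By causality it also acts on functions that belong to $L^2_\gamma((-\infty,T);W)$ for every $T$. Let
\[
Z=L^2((0,\infty);W),\qquad X=H\times Z .
\]
For $x^0=(y^0,z^0)\in X$ consider the system
\begin{align}
&\dot y(t)=-Lw(t)+bu(t),\qquad y(t)=(r(\partial)w)(t),\qquad t>0,\label{sys}\\
&y(0)=y^0,\qquad w(-\theta)=e^{\gamma\theta}z^0(\theta),\qquad\theta>0,\label{ic}
\end{align}
whose state is
\begin{equation}\label{state}
x(t)=(y(t),z(t)),\qquad z(t)(\theta)=e^{-\gamma\theta}w(t-\theta).
\end{equation}
Theorem \ref{wp} shows that $z^0=0$ gives back \eqref{pde}--\eqref{bc}. It also shows that $x$ is the mild solution of
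\begin{equation}\label{abs}
\dot x(t)=Ax(t)+Bu(t),\qquad B\alpha=(b\alpha,0),
\end{equation}
where $A$ generates a strongly continuous semigroup on $X$.

\begin{framed}
\begin{problem}\label{prob}
Using a finite-dimensional Riccati equation, compute $K_\omega\in\cL(X,\CC^m)$ for which the semigroup $\TT^{cl}$ with generator $A+BK_\omega$ obeys, for some $M,\epsilon>0$,
\begin{equation}\label{decay}
\|\TT^{cl}(t)\|_{X\to X}\le Me^{-(\omega+\epsilon)t}\qquad\forall\,t\ge0 .
\end{equation}
\end{problem}
\end{framed}

\section{Properties of the state operator $A$ and control operator $B$}\label{s3}

The $j^{\rm th}$ mode of \eqref{sys} has the characteristic function $sr(s)+\lambda_j$. We estimate this function in Section \ref{s31}, construct $A$ in Section \ref{s32} and derive the necessary conditions for stabilization in Section \ref{s33}.

\subsection{The characteristic function}\label{s31}

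\begin{framed}
\begin{proposition}\label{char}
Let $0<\gamma<\omega_0$. Then $r(s)\to1/\eta$ as $|s|\to\infty$ in $\overline{\CC^+_{-\gamma}}$. Moreover, there are $c_0>0$ and $\Lambda\ge\max\{1,\sigma_0\}$ such that every function $\tilde r$ with $|\tilde r-r|\le1/(8\eta)$ on $\CC^+_{-\gamma}$ satisfies
\begin{equation}\label{low}
|s\tilde r(s)+\lambda|\ge c_0(|s|+\lambda)\quad\text{whenever }s\in\CC^+_{-\gamma},\ \lambda\ge0,\ |s|+\lambda\ge\Lambda .
\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
Take $\gamma'\in(\gamma,\omega_0)$. The translates $r(\cdot+i\tau)$ with $\tau\in\RR$ are uniformly bounded on $\CC^+_{-\gamma'}$, and on $\CC^+_{\sigma_0}$ they tend to $1/\eta$ as $|\tau|\to\infty$. By Vitali's theorem they tend to $1/\eta$ uniformly on the segment $[-\gamma,\sigma_0]$. This proves the first claim.

Consequently $|s|\,|\eta\tilde r(s)-1|\le|s|/4+C_0$ on $\CC^+_{-\gamma}$, with $C_0$ independent of $\tilde r$. Since $\Re(s+\gamma)>0$,
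\[
|s+\eta\lambda|\ge\frac{|s+\gamma|+\eta\lambda}{\sqrt2}-\gamma\ge\frac{|s|+\eta\lambda}{\sqrt2}-2\gamma .
\]
Hence $\eta|s\tilde r(s)+\lambda|\ge\frac25(|s|+\eta\lambda)-2\gamma-C_0$, which gives \eqref{low} for $\Lambda$ large.
\end{proof}

\subsection{$A$ generates a strongly continuous semigroup}\label{s32}

Given $z^0\in Z$, let $w_-$ be the function defined by \eqref{ic} for negative times and by zero for positive times. Its norm in $L^2_\gamma(\RR;W)$ is $\|z^0\|_Z$. Let $\Psi z^0$ be the restriction of $r(\partial)w_-$ to $(0,\infty)$. The operator $\Psi$ depends linearly on $r$ and
\begin{equation}\label{Psi}
\|\Psi\|_{Z\to L^2_\gamma(W)}\le\sup\nolimits_{\CC^+_{-\gamma}}|r| .
\end{equation}

\begin{framed}
\begin{theorem}\label{wp}
For all $x^0\in X$ and $u\in L^2_{\rm loc}([0,\infty);\CC^m)$, the system \eqref{sys}--\eqref{ic} has a unique solution with $y\in C([0,\infty);H)$ and $w\in L^2_{\rm loc}([0,\infty);W)$. If $z^0=0$, then $y$ is the unique solution of \eqref{pde}--\eqref{bc}. There is a generator $A$ of a strongly continuous semigroup on $X$ such that \eqref{state} is the mild solution of \eqref{abs}.
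\end{theorem}
\end{framed}

\begin{proof}
If $z^0=0$, then $y=r(\partial)w$ is equivalent to $w=\eta y+k*y$, because these two causal operators have reciprocal symbols on $\CC^+_{\sigma_0}$. So in this case \eqref{sys}--\eqref{ic} is the same as \eqref{pde}--\eqref{bc}. If in addition $y^0=0$ and $u=0$ on $[0,T]$, then $y_j=\langle y,\psi_j\rangle_H$ solves $y_j+\lambda_j(\eta+1*k)*y_j=0$ on $[0,T]$. The kernel $\eta+1*k$ is continuous, so $y_j=0$ on $[0,T]$ by Gronwall's inequality. This proves uniqueness on each finite interval.

It is now enough to prove existence for $u\in L^2((0,\infty);\CC^m)$. The Laplace transform of \eqref{sys}--\eqref{ic} is
\begin{equation}\label{lap}
\hat y=r\hat w+\widehat{\Psi z^0},\qquad s\hat y+L\hat w=y^0+b\hat u .
\end{equation}
Accordingly, define on $\CC^+_\Lambda$
\[
\hat w=(sr+L)^{-1}\big(y^0+b\hat u-s\widehat{\Psi z^0}\big).
\]
By \eqref{low}, both $\|(sr+L)^{-1}\|_{H\to W}$ and $\|s(sr+L)^{-1}\|_{W\to W}$ are bounded on $\CC^+_\Lambda$. Expanding $y^0$ in the basis $(\psi_j)$ and using
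\begin{equation}\label{int}
\int_\RR\frac{\lambda\dd\tau}{(|\tau|+\lambda)^2}=2\qquad\forall\,\lambda>0,
\end{equation}
we see that $(sr+L)^{-1}y^0$ has norm at most $C\|y^0\|_H$ in $H^2(\CC^+_\Lambda;W)$. Thus $w\in L^2_{-\Lambda}(W)$. The first equation in \eqref{lap} defines $y\in L^2_{-\Lambda}(W)$. The second equation then holds, and it says that $\dot y=-Lw+bu\in L^2_{-\Lambda}(W')$ and $y(0)=y^0$. The space $L^2((0,T);W)\cap H^1((0,T);W')$ is continuously embedded in $C([0,T];H)$, and translations are continuous in $L^2$. Hence $x\in C([0,T];X)$, and $x$ depends continuously on $(x^0,u)$.

For $u=0$, uniqueness and shift invariance show that $x^0\mapsto x(t)$ is a strongly continuous semigroup. Let $A$ be its generator. In the formulas for $\hat w$ and $\hat y$, and therefore in the one for $\hat z$, the data $y^0$ and $\hat u(s)$ enter only through $y^0+b\hat u(s)$. So $\hat x(s)=(sI-A)^{-1}(x^0+B\hat u(s))$ for large $\Re s$. This means that $x$ is the mild solution of \eqref{abs}.
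\end{proof}

\subsection{Necessary conditions for $\omega$-stabilizability}\label{s33}

For $0<\omega<\omega_0$ define
\[
\Sigma_\omega=\{\lambda_j\mid sr(s)+\lambda_j=0\text{ for some }s\in\overline{\CC^+_{-\omega}}\}.
\]
This set is finite by \eqref{low}. The Hautus condition is
\begin{equation}\label{haut}
\lambda\in\Sigma_\omega,\quad L\phi=\lambda\phi,\quad b^*\phi=0\quad\Longrightarrow\quad\phi=0 .
\end{equation}
It consists of one matrix rank condition for each $\lambda\in\Sigma_\omega$. For the exponential kernel it is the hypothesis of \cite[Theorem 3.5]{SAMN}.

The next theorem is about \eqref{pde}--\eqref{bc} itself. It involves no state space and no feedback, and it does not assume that $\omega_0>0$.

\begin{framed}
\begin{theorem}\label{nec}
Let $\nu>0$. Suppose that for each $y^0\in H$ there is an input $u\in L^2_\nu(\CC^m)$ for which \eqref{pde}--\eqref{bc} has a solution $y\in L^2_\nu(H)$. Then $\nu\le\omega_0$, and \eqref{haut} holds for every $\omega\in(0,\nu)$.
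\end{theorem}
\end{framed}

\begin{proof}
Put $a=\eta+\hat k$. For each $y^0$ fix a pair $(u,y)$ as in the statement. Its transform is analytic on $\CC^+_{-\nu}$. If $L\phi=\lambda\phi$, then on $\CC^+_{\sigma_0}$
\begin{equation}\label{mode}
(s+\lambda a(s))\langle\hat y(s),\phi\rangle_H=\langle y^0+b\hat u(s),\phi\rangle_H .
\end{equation}
For $y^0=\phi=\psi_1$ the function $\langle\hat y,\phi\rangle_H$ is not identically zero. So $a$ extends meromorphically to $\CC^+_{-\nu}$, and \eqref{mode} holds there for all $y^0$ and $\phi$. At every $s\in\CC^+_{-\nu}$ which is not a pole of $a$ we obtain
\begin{equation}\label{interp}
s+\lambda a(s)=0,\quad L\phi=\lambda\phi\quad\Longrightarrow\quad\langle y^0+b\hat u(s),\phi\rangle_H=0\quad\forall\,y^0\in H .
\end{equation}

\noindent{\bf Step 1.} We show that $a$ has no zero in $\CC^+_{-\nu}$. The obstruction is an accumulation of characteristic roots, a mechanism familiar from \cite{IP} and \cite[Remark 3.3]{SAMN}. Suppose that $a(s_*)=0$. Take a small closed disc around $s_*$ on which $a$ is analytic and has no other zero. By Rouch\'e's theorem, $a(s)+s/\lambda_j$ has a zero in this disc for all large $j$. Since $\hat u$ is bounded on the disc, \eqref{interp} gives
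\[
|\langle y^0,\psi_j\rangle_H|\le C(y^0)\,|b^*\psi_j|\quad\text{for all large }j .
\]
As $b^*\psi_j\to0$, there are $j_1<j_2<\cdots$ with $|b^*\psi_{j_l}|\le4^{-l}$. The inequality then fails for $y^0=\sum_l2^{-l}\psi_{j_l}$. Hence $r=1/a$ is analytic on $\CC^+_{-\nu}$.

If $sr(s)=-\lambda<0$, then $r(s)\ne0$, so $s$ is not a pole of $a$ and $s+\lambda a(s)=0$. Taking $y^0=\phi$ in \eqref{interp} we get
\begin{equation}\label{haut2}
s\in\CC^+_{-\nu},\quad sr(s)=-\lambda,\quad L\phi=\lambda\phi,\quad b^*\phi=0\quad\Longrightarrow\quad\phi=0 .
\end{equation}

\noindent{\bf Step 2.} Fix $0<\nu_1<\nu_2<\nu$. We show that $f(s)=sr(s)$ takes none of the values $-\lambda_j$ when $s\in\CC^+_{-\nu_2}$ and $|s|$ is large. Let $U(s)$ be the $m\times m$ matrix whose $i^{\rm th}$ column is the transform of the input chosen for $y^0=b_i$. These inputs are integrable with the weight $e^{\nu_2t}$. So there is a $T$ such that $\|U(s)\|<1$ for all $s\in\CC^+_{-\nu_2}$ with $|s|\ge T$. If $f(s)=-\lambda_j$ at such a point, then \eqref{interp} gives
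\[
\langle b(I+U(s))\alpha,\psi_j\rangle_H=0\qquad\forall\,\alpha\in\CC^m .
\]
Hence $b^*\psi_j=0$, which contradicts \eqref{haut2}.

\smallskip
\noindent{\bf Step 3.} We show that $r$ is bounded on $\CC^+_{-\nu_1}$. Comparing $\Omega$ with an inner and an outer cube shows that $\lambda_j/j^{2/d}$ is bounded above and away from zero. So $\varrho=\sup_j\lambda_{j+1}/\lambda_j$ is finite, and each interval $[t,\varrho t]$ with $t\ge\lambda_1$ contains an eigenvalue. For $\tau\in\RR$ with $|\tau|\ge T+1+\lambda_1$, choose eigenvalues
\[
\mu_\tau\in[\,|\tau|,\varrho|\tau|\,],\qquad\mu'_\tau\in[\,2\varrho|\tau|,2\varrho^2|\tau|\,].
\]
On the rectangle $D=\{s\mid-\nu_2<\Re s<\sigma_0+1,\ |\Im s|<1\}$ define
\[
f_\tau(s)=-\frac{f(s+i\tau)+\mu_\tau}{\mu'_\tau-\mu_\tau}.
\]
By Steps 1 and 2, these functions are analytic and omit the values $0$ and $1$. Montel's theorem \cite[Chapter XII, Theorem 4.1]{Con} says that every sequence of such functions has a subsequence converging locally uniformly, either to an analytic function or to $\infty$. The second alternative is excluded, because $|r(\sigma_0+i\tau)|\le2/\eta$ makes $f_\tau(\sigma_0)$ bounded in $\tau$. So the family $(f_\tau)$ is uniformly bounded on the segment $[-\nu_1,\sigma_0]\subset D$.

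It follows that $|f(s+i\tau)|\le C|\tau|$, and hence $|r(s+i\tau)|\le C$, for $s\in[-\nu_1,\sigma_0]$ and all large $|\tau|$. The rest of the strip $-\nu_1\le\Re s\le\sigma_0$ is compact, so $r$ is bounded on $\CC^+_{-\nu_1}$. As $\nu_1<\nu$ was arbitrary, $\nu\le\omega_0$. Finally, \eqref{haut} for $\omega<\nu$ follows from \eqref{haut2}.
\end{proof}

\section{LQR controller design}\label{s4}

Let $0<\omega<\gamma<\omega_0$. We attach to \eqref{abs} the cost
\begin{equation}\label{cost}
J(u,x^0)=\int_0^\infty e^{2\omega t}\big(\langle Qx(t),x(t)\rangle_X+\langle Ru(t),u(t)\rangle\big)\dd t .
\end{equation}
The matrix $R$ is positive definite. The operator $Q\in\cL(X)$ is self-adjoint and, for some $q>0$,
\begin{equation}\label{Q}
\langle Qx,x\rangle_X\ge q\|y\|_H^2\qquad\forall\,x=(y,z)\in X .
\end{equation}
This allows all coercive weights. It also allows $Q=\operatorname{diag}(Q_0,0)$ with $Q_0$ coercive on $H$, for which the cost does not refer to the auxiliary variable $z$. In terms of $e^{\omega t}x$ and $e^{\omega t}u$, minimizing $J$ is the standard LQR problem for $A_\omega=A+\omega I$ and $B$. Its Riccati equation, understood as an identity of forms on $D(A)$, is
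\begin{equation}\label{are}
A_\omega^*\Pi+\Pi A_\omega-\Pi BR^{-1}B^*\Pi+Q=0 .
\end{equation}

We use three standard facts, which hold for any semigroup generator on a Hilbert space, any bounded $B$ and any bounded $Q\ge0$.
\begin{itemize}
\item[(F1)] If each initial state admits an input of finite cost, then \eqref{are} has a minimal nonnegative solution $\Pi$. The minimum of $J$ is $\langle\Pi x^0,x^0\rangle_X$, and it is attained by $u=-R^{-1}B^*\Pi x$, see \cite[Section 6.2]{CZ}.
\item[(F2)] A semigroup whose orbits are all square integrable is exponentially stable, see \cite[Lemma 5.1.2]{CZ}.
\item[(F3)] Let $\tilde\Pi$ be a bounded self-adjoint solution of \eqref{are}. Let $u=K'x$, where $K'$ is bounded and $A_\omega+BK'$ is exponentially stable. Then
\[
J(u,x^0)=\langle\tilde\Pi x^0,x^0\rangle_X+\int_0^\infty e^{2\omega t}\big|R^{1/2}(K'+R^{-1}B^*\tilde\Pi)x(t)\big|^2\dd t .
\]
To see this, differentiate $e^{2\omega t}\langle\tilde\Pi x,x\rangle_X$ for $x^0\in D(A)$ and use density.
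\end{itemize}

\subsection{Finite-dimensional approximations}\label{s41}

Let $H_n$ be a finite-dimensional subspace of $W$. Let $\pi_n$ and $E_n$ be the orthogonal projections onto $H_n$ in $H$ and in $W$, respectively. Define $L_n\in\cL(H_n)$ by $\langle L_n\phi,\chi\rangle_H=\langle\phi,\chi\rangle_W$ for $\phi,\chi\in H_n$. Then $L_nE_n=\pi_nL$ on $D(L)$, so that
\[
T_n:=L_n^{-1}\pi_n=E_nL^{-1}\quad\text{on }H.
\]

For the memory, let $G_n\subset L^2(0,\infty)$ be a space of dimension $N_n<\infty$ which is spanned by smooth real functions and is invariant under differentiation. Arrange a real orthonormal basis of $G_n$ in a column $g_n$. Then $g_n'=F_ng_n$ for a matrix $F_n$. The eigenvalues of $F_n$ have negative real part, since the corresponding exponentials belong to $G_n$. Choose a real vector $c_n$ and put
\[
\ell_n=c_n^\top g_n,\qquad r_n(s)=\frac1\eta\big(1-\hat\ell_n(s+\gamma)\big).
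\]
Every real rational function with value $1/\eta$ at infinity and poles in $\Re s<-\gamma$ arises in this way. We measure the spatial error and the kernel error by
\begin{equation}\label{errs}
\delta_n=\|I-E_n\|_{W\to H},\qquad\varepsilon_n=\sup\nolimits_{\CC^+_{-\gamma}}|r_n-r| .
\end{equation}
The adjoint of the embedding $W\subset H$ is $L^{-1}:H\to W$. Therefore
\begin{equation}\label{dual}
\|(I-E_n)L^{-1}\|_{H\to W}=\delta_n .
\end{equation}

Let $V_n\subset X$ consist of the pairs $(y,g_n^\top\zeta)$ with $y\in H_n$ and $\zeta\in H_n^{N_n}$. We use $(y,\zeta)$ as coordinates on $V_n$. In these coordinates, the orthogonal projection of $X$ onto $V_n$ is
\[
P_n(y,z)=\Big(\pi_ny,\int_0^\infty g_n(\theta)E_nz(\theta)\dd\theta\Big).
\]
Suppose that $z$ is obtained from some $w$ by \eqref{state}, and let $\zeta(t)=\int_0^\infty g_n(\theta)E_nz(t)(\theta)\dd\theta$. Then $\zeta(t)=\int_{-\infty}^te^{(F_n-\gamma I)(t-\tau)}g_n(0)E_nw(\tau)\dd\tau$, and so
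\begin{equation}\label{mom}
\dot\zeta=(F_n-\gamma I)\zeta+g_n(0)E_nw .
\end{equation}
This suggests the following approximation of \eqref{abs} on $V_n$:
\begin{equation}\label{fd}
\dot y_n=-L_nw_n+\pi_nbu,\qquad\dot\zeta_n=(F_n-\gamma I)\zeta_n+g_n(0)w_n,\qquad w_n=\eta y_n+c_n^\top\zeta_n .
\end{equation}
Let $A_n$ be its state operator. Its control operator is $B_n=P_nB$. With $A_{\omega,n}=A_n+\omega I$ and $Q_n=P_nQP_n$, the cost \eqref{cost} along the solutions of \eqref{fd} leads to the equation
\begin{equation}\label{aren}
A_{\omega,n}^*\Pi_n+\Pi_nA_{\omega,n}-\Pi_nB_nR^{-1}B_n^*\Pi_n+Q_n=0\quad\text{on }V_n .
\end{equation}

\subsection{Convergence of $\Pi_n$ to $\Pi$}\label{s42}

\begin{framed}
\begin{assumption}\label{as}
As $n\to\infty$: (i) $E_n\to I$ strongly on $W$, (ii) $\varepsilon_n\to0$ and (iii) $P_nQP_n\to Q$ strongly on $X$.
\end{assumption}
\end{framed}

Part (i) is the approximation property required in \cite{SAMN}. It implies $\delta_n\to0$, by \eqref{dual} and the compactness of $L^{-1}:H\to W$. It also implies (iii) when $Q=\operatorname{diag}(Q_0,0)$.

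\begin{remark}\label{lag}
Assumption \ref{as} can be met for every kernel and every $Q$. Take any $H_n$ satisfying (i), and take the Laguerre spaces $G_n=\operatorname{span}\{\theta^je^{-\theta}\mid0\le j<n\}$. These increase and have dense union, so $P_n\to I$ strongly and (iii) holds. The functions $\hat\ell_n(s+\gamma)$ are the real polynomials of degree at most $n$ in $v=1/(s+\gamma+1)$ without constant term. By Proposition \ref{char}, $1-\eta r$ is a continuous function of $v$ on the disc $|v-\frac12|\le\frac12$. It is analytic inside the disc, real for real $v$ and zero at $v=0$. Hence it is a uniform limit of such polynomials, which gives (ii).
\end{remark}

In what follows, $n$ is so large that $\varepsilon_n\le1/(8\eta)$, and $C$ denotes constants independent of $s$, $H_n$, $G_n$ and $\ell_n$. We include the original system as the case $n=\infty$, in which $\pi_n$, $E_n$, $P_n$ are identities, $L_n=L$ and $r_n=r$. The index $\infty$ is omitted. On $\CC^+_{-\gamma}$ define
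\[
p_n(s)=sr_n(s)+\Lambda,\qquad S_n(s)=(p_n(s)+L_n)^{-1}\pi_n .
\]
We have $|p_n|\le C\js$, and \eqref{low} gives $|p_n+\lambda|\ge c_0(\js+\lambda)$ for all $\lambda\ge0$. Expanding in eigenvectors of $L_n$, which are orthogonal in both $H$ and $W$, and using \eqref{int}, we obtain
\begin{align}
&\js\|S_n\|_{H\to H}+\js^{1/2}\|S_n\|_{H\to W}+\|L_nS_n\|_{H\to H}+\js\|S_nE_n\|_{W\to W}\le C,\label{Sb}\\
&\|S_n(\cdot)f\|_{H^2(\CC^+_{-\omega};W)}\le C\|f\|_H\qquad\forall\,f\in H.\label{Sb2}
\end{align}
The next estimates use the Ritz projection in the way that is standard for parabolic problems, see \cite{Tho}.

\begin{framed}
\begin{proposition}\label{res}
For all $s\in\CC^+_{-\gamma}$,
\begin{align}
\|S-S_n\|_{H\to H}&\le C\min\{\delta_n^2,\js^{-1}\}+C\varepsilon_n\js^{-1},\label{e1}\\
\|S-S_nE_n\|_{W\to H}&\le C(\delta_n+\varepsilon_n)\js^{-1},\label{e2}\\
\|S-S_n\|_{H\to W}+\|S-S_nE_n\|_{W\to W}&\le C(\delta_n+\varepsilon_n).\label{e3}
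\end{align}
\end{proposition}
\end{framed}

\begin{proof}
The operator $\tilde S_n=(p+L_n)^{-1}\pi_n$ also satisfies \eqref{Sb}. From $\tilde S_n-S_n=s(r_n-r)\tilde S_nS_n$ we get
\[
\|\tilde S_n-S_n\|_{H\to H}\le C\varepsilon_n\js^{-1},\qquad\|\tilde S_n-S_n\|_{H\to W}\le C\varepsilon_n .
\]
Let $f\in H$ and $v=Sf$. Since $L_nE_nv=\pi_nLv=\pi_n(f-pv)$, we have $(p+L_n)E_nv=\pi_n\big(f-p(I-E_n)v\big)$. It follows that
\begin{equation}\label{ritz}
S-\tilde S_n=(I-p\tilde S_n)(I-E_n)S .
\end{equation}
By \eqref{Sb}, $\|p\tilde S_n\|_{H\to H}\le C$ and $\|p\tilde S_n\|_{H\to W}\le C\js^{1/2}$. By \eqref{errs}, \eqref{dual}, \eqref{Sb} and $(I-E_n)^2=I-E_n$,
\begin{align*}
\|(I-E_n)S\|_{H\to W}&\le C\min\{\delta_n,\js^{-1/2}\},\\
\|(I-E_n)S\|_{H\to H}&\le C\delta_n\min\{\delta_n,\js^{-1/2}\},\\
\|(I-E_n)S\|_{W\to H}&\le C\delta_n\js^{-1}.
\end{align*}
Inserting these in \eqref{ritz} bounds $S-\tilde S_n$ by $C\delta_n^2$ from $H$ to $H$, by $C\delta_n$ from $H$ to $W$ and by $C\delta_n\js^{-1}$ from $W$ to $H$. From $H$ to $H$ it is also bounded by $C\js^{-1}$, by \eqref{Sb}. Finally, $S_n(I-E_n)$ is bounded by $C\delta_n\js^{-1}$ from $W$ to $H$ and by $C\delta_n$ from $W$ to $W$. The triangle inequality now gives \eqref{e1}--\eqref{e3}.
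\end{proof}

We next describe the trajectories by a single operator equation. Let $x^0=(y^0,z^0)\in X$ and consider the solution of \eqref{fd} starting from $P_nx^0$. Extend $w_n$ to negative times by $w_n(-\theta)=e^{\gamma\theta}E_nz^0(\theta)$, and let $z_n(t)(\theta)=e^{-\gamma\theta}w_n(t-\theta)$. Comparing \eqref{mom} with \eqref{fd} shows that $\zeta_n(t)=\int_0^\infty g_nz_n(t)\dd\theta$. Thus the state of \eqref{fd} is $P_n(y_n,z_n)$, and the last equation in \eqref{fd} reads $y_n=r_n(\partial)w_n$.

Write $\cH_Y=L^2_\omega(Y)$ and $\cZ=\cH_H\times\cH_{\CC^m}$. Let $\Psi_n$ be defined like $\Psi$, with $r_n$ in place of $r$. By \eqref{Psi} and $\omega<\gamma$,
\begin{equation}\label{Psin}
\|\Psi_n-\Psi\|_{Z\to\cH_W}\le\varepsilon_n .
\end{equation}
For $u\in\cH_{\CC^m}$ and large $\Re s$ we have, as in \eqref{lap},
\begin{equation}\label{lapn}
\hat y_n=r_n\hat w_n+E_n\widehat{\Psi_nz^0},\qquad s\hat y_n+L_n\hat w_n=\pi_n(y^0+b\hat u).
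\end{equation}
Eliminating $\hat w_n$ and applying $(p_n+L_n)^{-1}$, we find that $y=y_n$ solves
\begin{equation}\label{con}
(I-\Lambda S_n)\hat y-r_nS_nb\hat u=r_nS_ny^0+(I-p_nS_n)E_n\widehat{\Psi_nz^0}.
\end{equation}
By \eqref{Sb}, the left side defines an operator $\cM_n\in\cL(\cZ,\cH_H)$ acting on $(y,u)$, and the right side defines $\cN_n\in\cL(X,\cH_H)$ acting on $x^0$. For large $\Re s$ the operator $I-\Lambda S_n(s)$ is invertible on $H$, so \eqref{con} determines $\hat y$ there. By analytic continuation, for $(y,u)\in\cZ$,
\begin{equation}\label{iff}
\cM_n(y,u)=\cN_nx^0\iff y=y_n\text{ for the input $u$ and the initial state }P_nx^0 .
\end{equation}
All of this holds for $n=\infty$ as well.

\begin{framed}
\begin{proposition}\label{onto}
We have $\|\cM_n-\cM\|+\|\cN_n-\cN\|\le C(\delta_n+\varepsilon_n)$. If \eqref{haut} holds, then $\cM$ is surjective.
\end{proposition}
\end{framed}

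\begin{proof}
{\bf Step 1.} The bound for $\cM_n-\cM$ follows from \eqref{Sb}, \eqref{e1} and $\delta_n\le\lambda_1^{-1/2}$. For the first term of $\cN_n$, use \eqref{Sb}, \eqref{e1} and $\int_\RR\min\{\delta_n^4,\tau^{-2}\}\dd\tau=4\delta_n^2$. For the second term, write
\[
(I-pS)-(I-p_nS_n)E_n=(I-E_n)-p(S-S_nE_n)-s(r-r_n)S_nE_n .
\]
By \eqref{Sb} and \eqref{e2}, this operator is bounded from $W$ to $H$ by $C(\delta_n+\varepsilon_n)$. Combining this with \eqref{Psin} gives the bound for $\cN_n-\cN$.

\smallskip
\noindent{\bf Step 2.} For each eigenvalue $\lambda$ of $L$, let $\mathsf e_\lambda$ be its eigenprojection and put
\[
d_\lambda=\frac{sr+\lambda}{p+\lambda}=1-\frac\Lambda{p+\lambda},\qquad\rho_\lambda=\frac r{p+\lambda}.
\]
These functions are analytic on $\CC^+_{-\gamma}$ and bounded there, uniformly in $\lambda$. The equation $\cM(y,u)=f$ means that
\begin{equation}\label{modal}
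d_\lambda\mathsf e_\lambda\hat y=\mathsf e_\lambda\hat f+\rho_\lambda\mathsf e_\lambda b\hat u\quad\text{for every eigenvalue }\lambda .
\end{equation}
We have $|d_\lambda(s)|\ge1/2$ when $|s|+\lambda$ is large. Therefore the functions $1/d_\lambda$ with $\lambda\notin\Sigma_\omega$ are uniformly bounded on $\overline{\CC^+_{-\omega}}$. For $\lambda\in\Sigma_\omega$, the set $\cS_\lambda$ of zeros of $d_\lambda$ in $\overline{\CC^+_{-\omega}}$ is finite. On $\cS_\lambda$ we have $sr(s)=-\lambda$. So these sets are pairwise disjoint, and $\rho_\lambda\ne0$ on $\cS_\lambda$.

By Hermite interpolation, for each $\lambda\in\Sigma_\omega$ there is a polynomial $\chi_\lambda$ in $1/(s+\gamma+1)$ such that the functions
\[
\frac{1-\rho_\lambda\chi_\lambda}{d_\lambda}\qquad\text{and}\qquad\frac{\chi_\lambda}{d_\mu},\quad\mu\in\Sigma_\omega\setminus\{\lambda\},
\]
have only removable singularities in $\overline{\CC^+_{-\omega}}$. They are then bounded on this half-plane. By \eqref{haut}, $\mathsf e_\lambda b$ maps $\CC^m$ onto $\mathsf e_\lambda H$. Let $b_\lambda^+$ be a linear right inverse. Given $f\in\cH_H$, define $u\in\cH_{\CC^m}$ by
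\[
\hat u=-\sum_{\lambda\in\Sigma_\omega}\chi_\lambda b_\lambda^+\mathsf e_\lambda\hat f .
\]
For $\mu\in\Sigma_\omega$, the solution of \eqref{modal} is
\[
\mathsf e_\mu\hat y=\frac{1-\rho_\mu\chi_\mu}{d_\mu}\,\mathsf e_\mu\hat f-\sum_{\lambda\in\Sigma_\omega\setminus\{\mu\}}\frac{\rho_\mu\chi_\lambda}{d_\mu}\,\mathsf e_\mu bb_\lambda^+\mathsf e_\lambda\hat f,
\]
which lies in the Hardy space. For the other eigenvalues, \eqref{modal} gives $\|\mathsf e_\lambda\hat y\|_H\le C(\|\mathsf e_\lambda\hat f\|_H+\|\mathsf e_\lambda b\hat u\|_H)$ pointwise. Summing the squares, we get $y\in\cH_H$ with $\cM(y,u)=f$.
\end{proof}

The next proposition recovers the whole state from $(x^0,y,u)$, and so it plays the role of detectability. We say that operators converge $*$-strongly if they and their adjoints converge strongly. For sequences, this property is preserved by sums and products.

\begin{framed}
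\begin{proposition}\label{rec}
Let parts (i) and (ii) of Assumption \ref{as} hold. There are operators $\cO_n\in\cL(X\times\cZ,\cH_X)$, including $n=\infty$, such that $\cO_n\to\cO$ $*$-strongly and
\[
\cM_n(y,u)=\cN_nx^0\quad\Longrightarrow\quad(y_n,z_n)=\cO_n(x^0,y,u).
\]
\end{proposition}
\end{framed}

\begin{proof}
Suppose that $\cM_n(y,u)=\cN_nx^0$, so that $y=y_n$. For large $\Re s$, \eqref{lapn} gives
\[
(sr_n+L_n)\hat w_n=\pi_n(y^0+b\hat u)-sE_n\widehat{\Psi_nz^0},\qquad\hat w_n=T_n(y^0+b\hat u-s\hat y).
\]
Adding $\Lambda$ times the second identity to the first yields
\begin{equation}\label{w}
\hat w_n=S_n(I+\Lambda T_n)(y^0+b\hat u)-sS_nE_n\big(\widehat{\Psi_nz^0}+\Lambda L^{-1}\hat y\big).
\end{equation}
By \eqref{Sb} and \eqref{Sb2}, the right side defines a bounded operator from all of $X\times\cZ$ to $\cH_W$. In particular, $w_n\in\cH_W$.

We check that the operators in \eqref{w} converge $*$-strongly. The factors $T_n$ and $\Psi_n$ converge in norm, by \eqref{dual} and \eqref{Psin}. By \eqref{e3}, so does multiplication by $S_n$ from $\cH_H$ to $\cH_W$. For the two remaining factors it suffices to work in $L^2$ of the line $\Re s=-\omega$, since compression to a fixed closed subspace preserves $*$-strong convergence.

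The multipliers $sS_nE_n$ are uniformly bounded in $\cL(W)$ and converge in norm at each $s$, by \eqref{Sb} and \eqref{e3}. Dominated convergence applies to them and to their adjoints.

The maps $\Gamma_n:f\mapsto S_n(\cdot)f$ on $H$ are uniformly bounded by \eqref{Sb2}. Let $f\in W$. Then $\Gamma_n(I-E_n)f\to0$, and $\Gamma_nE_nf\to\Gamma f$ by dominated convergence with the majorant $C\js^{-1}\|f\|_W$. If $v$ is a compactly supported $W$-valued $L^2$ function on the line, then \eqref{e3} gives $\|(\Gamma_n-\Gamma)^*v\|_H\le C(\delta_n+\varepsilon_n)\|v\|_{L^1}$. By density, $\Gamma_n\to\Gamma$ $*$-strongly.

Finally, $z_n$ is obtained from $(E_nz^0,w_n)$ by a linear map which does not depend on $n$. This map is bounded, because Fubini's theorem gives
\[
\|z_n\|_{\cH_Z}^2=\frac{\|E_nz^0\|_Z^2+\|w_n\|_{\cH_W}^2}{2(\gamma-\omega)} .
\]
The orthogonal projections $E_n$ converge strongly to the identity on $Z$. So $\cO_n(x^0,y,u)=(y,z_n)$, with $w_n$ given by \eqref{w}, has the required properties.
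\end{proof}

\begin{remark}
In \cite{BK} and \cite{SAMN}, the central step is a bound on closed-loop semigroups which is uniform in $n$. It is derived from resolvent estimates outside a sector, and these are not available here because $A$ contains a shift. Proposition \ref{onto} takes the place of that step. Stabilizability becomes the surjectivity of the single bounded operator $\cM$, and surjectivity survives perturbations that are small in norm.
\end{remark}

We can now prove the main result.

\begin{framed}
\begin{theorem}\label{main}
Let $k$ satisfy \eqref{ker}, let $\omega_0$ be given by \eqref{om0} and fix $0<\omega<\gamma<\omega_0$. Suppose that \eqref{haut}, \eqref{Q} and Assumption \ref{as} hold. Then there is an $n_0$ for which the following statements are true.
\begin{itemize}
\item[(a)] Equation \eqref{are} has a unique nonnegative solution $\Pi\in\cL(X)$. For $n>n_0$, equation \eqref{aren} has a unique nonnegative solution $\Pi_n\in\cL(V_n)$. With $K=-R^{-1}B^*\Pi$ and $K_n=-R^{-1}B_n^*\Pi_n$, the operators $A_\omega+BK$ and $A_{\omega,n}+B_nK_n$ generate exponentially stable semigroups.
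\item[(b)] As $n\to\infty$, $\Pi_nP_nx\to\Pi x$ for every $x\in X$, and $\|K_nP_n-K\|_{X\to\CC^m}\to0$.
\item[(c)] For $n>n_0$, the gain $K_\omega=K_nP_n$ solves Problem \ref{prob}, with $M$ and $\epsilon$ independent of $n$. Its cost on \eqref{abs} exceeds the minimum by at most $C\|K_nP_n-K\|^2\|x^0\|_X^2$.
\item[(d)] If $Q=\operatorname{diag}(Q_0,0)$, then for $n>n_0$
\begin{equation}\label{rate}
\|\Pi_nP_n-\Pi\|_{X\to X}+\|K_nP_n-K\|_{X\to\CC^m}\le C(\delta_n+\varepsilon_n),
\end{equation}
where $C$ does not depend on the choice of $H_n$, $G_n$ and $\ell_n$.
\end{itemize}
\end{theorem}
\end{framed}

\begin{proof}
By Proposition \ref{onto}, $\cM\cM^*$ is invertible, and so is $\cM_n\cM_n^*$ once $\delta_n+\varepsilon_n$ is small. For such $n$ and for $n=\infty$ put
\[
\cM_n^\dagger=\cM_n^*(\cM_n\cM_n^*)^{-1},\qquad\cP_n=I-\cM_n^\dagger\cM_n .
\]
Then $\cM_n^\dagger$ is a right inverse of $\cM_n$ and $\cP_n$ is the orthogonal projection onto $\ker\cM_n$. For small $\delta_n+\varepsilon_n$ we have
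\begin{equation}\label{norms}
\|\cM_n^\dagger\cN_n-\cM^\dagger\cN\|+\|\cP_n-\cP\|\le C(\delta_n+\varepsilon_n).
\end{equation}

(a) The argument covers finite $n$ and $n=\infty$ together. By \eqref{Q}, an input of finite cost has $(y_n,u)\in\cZ$. Conversely, if $(y_n,u)\in\cZ$, then \eqref{iff} and Proposition \ref{rec} show that the state lies in $\cH_X$, so the cost is finite. Hence the pairs $(y_n,u)$ of finite cost for the initial state $P_nx^0$ are exactly
\begin{equation}\label{param}
\cM_n^\dagger\cN_nx^0+\cP_nv,\qquad v\in\cZ .
\end{equation}
In particular, (F1) applies and gives the minimal nonnegative solution $\Pi_n$. The optimal state lies in $\cH_X$, so $A_{\omega,n}+B_nK_n$ is exponentially stable by (F2). If $\tilde\Pi$ is another nonnegative solution, then (F3) with $K'=K_n$ gives $\tilde\Pi\le\Pi_n$. By minimality, $\tilde\Pi=\Pi_n$.

(b) Define
\[
\cC_n(x^0,y,u)=\big(Q_n^{1/2}\cO_n(x^0,y,u),\,R^{1/2}u\big)\in\cH_X\times\cH_{\CC^m}.
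\]
The state of \eqref{fd} is $P_n(y_n,z_n)$. So the cost of a pair $(y,u)$ of the form \eqref{param} is $\|\cC_n(x^0,y,u)\|^2$. Let
\[
\cF_nx^0=\cC_n(x^0,\cM_n^\dagger\cN_nx^0),\qquad\cG_nv=\cC_n(0,\cP_nv),\qquad\cD_n=\cG_n^*\cG_n+I-\cP_n .
\]
If $(y,u)\in\ker\cM_n$, then $\pi_ny=y$ by \eqref{iff}. Hence \eqref{Q} gives $\|\cG_nv\|^2\ge q_1\|\cP_nv\|^2$, where $q_1\in(0,1]$ depends only on $q$ and $R$. Thus $\cD_n\ge q_1I$. Since $\cG_n=\cG_n\cP_n$, (F1) and \eqref{param} give
\[
\langle\Pi_nP_nx^0,x^0\rangle_X=\min_{v\in\cZ}\big(\|\cF_nx^0+\cG_nv\|^2+\|(I-\cP_n)v\|^2\big).
\]
The minimizer is $v=-\cD_n^{-1}\cG_n^*\cF_nx^0$. As $\Pi_nP_n$ is self-adjoint on $X$, we conclude that
\begin{equation}\label{form}
\Pi_nP_n=\cF_n^*\cF_n-\cF_n^*\cG_n\cD_n^{-1}\cG_n^*\cF_n ,
\end{equation}
also for $n=\infty$.

By Assumption \ref{as}(iii) and polynomial approximation of the square root, $Q_n^{1/2}\to Q^{1/2}$ strongly on $X$. By dominated convergence the same holds on $\cH_X$. Together with Proposition \ref{rec} and \eqref{norms}, this shows that $\cF_n\to\cF$ and $\cG_n\to\cG$ $*$-strongly. Then $\cD_n^{-1}-\cD^{-1}=\cD_n^{-1}(\cD-\cD_n)\cD^{-1}\to0$ strongly, and \eqref{form} gives $\Pi_nP_n\to\Pi$ strongly. Since $B$ has finite rank, $(K_nP_n-K)^*=(\Pi-\Pi_nP_n)BR^{-1}$ tends to zero in norm.

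(c) By (a), the semigroup of $A_\omega+BK$ is bounded by $Me^{-2\epsilon t}$ for some $M,\epsilon>0$. Increase $n_0$ so that $M\|B\|\,\|K_nP_n-K\|\le\epsilon$ for $n>n_0$. By the variation of constants formula and Gronwall's inequality, the semigroup of $A_\omega+BK_nP_n$ is bounded by $Me^{-\epsilon t}$. This is \eqref{decay}. The cost estimate follows from (F3) with $\tilde\Pi=\Pi$ and $K'=K_nP_n$.

(d) Every pair of the form \eqref{param} satisfies $\pi_ny=y$. So for this $Q$ its cost is the squared norm of $(Q_0^{1/2}y,R^{1/2}u)$. We may therefore derive \eqref{form} with $\cC_n$ replaced by the operator $(x^0,y,u)\mapsto(Q_0^{1/2}y,R^{1/2}u)$, which does not depend on $n$. By \eqref{norms} and $\cD_n\ge q_1I$, each factor in \eqref{form} is then within $C(\delta_n+\varepsilon_n)$ of its limit in operator norm. This proves \eqref{rate}.
\end{proof}

\begin{remark}\label{special}
Theorem \ref{main} contains \cite[Theorem 4.5]{SAMN}. Let $k(t)=e^{-\kappa t}$ and $\ell(\theta)=\eta^{-1}e^{-(\omega_0-\gamma)\theta}$. Take $G_n=\operatorname{span}\{\ell\}$ and $\ell_n=\ell$, so that $r_n=r$. The operator $\Theta(y,z)=(y,\int_0^\infty\ell z\dd\theta)$ maps $X$ onto $H\times W$. It takes the solutions of \eqref{abs} to those of
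\[
\dot y=-L(\eta y+\tilde z)+bu,\qquad\dot{\tilde z}=-\kappa\tilde z+y,
\]
which is the system in \cite{SAMN}, and it takes \eqref{fd} to the Galerkin scheme used there. Mark the operators of that paper with a tilde. For a coercive $\tilde Q$, the weight $Q=\Theta^*\tilde Q\Theta$ satisfies \eqref{Q}. It also satisfies Assumption \ref{as}(iii), because $\Theta P_n=\tilde P_n\Theta$. The optimal costs agree, so $\Pi=\Theta^*\tilde\Pi\Theta$ and $\Pi_nP_n=\Theta^*\tilde\Pi_n\tilde P_n\Theta$. Since $\Theta$ has a bounded right inverse, the conclusions of Theorem \ref{main} pass to $\tilde\Pi_n$ and $\tilde\Pi$.
\end{remark}

\subsection{A finite-dimensional implementation}\label{s43}

The feedback $u=K_nP_nx$ appears to need the history of $w$, which is not measured. The change of variables used in reduced-order observers removes this need. Consider the following controller, whose state is $v(t)\in H_n^{N_n}$:
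\begin{equation}\label{ctrl}
\begin{aligned}
\dot v&=(F_n-\gamma I)\big(v-g_n(0)T_ny\big)+g_n(0)T_nbu,\\
u&=K_n\big(\pi_ny,\ v-g_n(0)T_ny\big).
\end{aligned}
\end{equation}
Since $T_n=L_n^{-1}\pi_n$, it reads only the inner products of $y(t)$ with a basis of $H_n$.

\begin{framed}
\begin{theorem}\label{equiv}
Let $k$ satisfy \eqref{ker} and let $\omega>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\omega<\omega_0$ and \eqref{haut} holds.
\item[(ii)] There are $M,\epsilon>0$ and a finite-dimensional linear time-invariant controller, started at zero and driven by finitely many bounded linear functionals of $y(t)\in H$, whose closed loop with \eqref{pde}--\eqref{bc} satisfies
\[
\|y(t)\|_H+|u(t)|\le Me^{-(\omega+\epsilon)t}\|y^0\|_H\qquad\forall\,t\ge0,\ y^0\in H .
\]
\item[(iii)] There is a $\nu>\omega$ such that each $y^0\in H$ admits an input $u\in L^2_\nu(\CC^m)$ with a solution $y\in L^2_\nu(H)$.
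\end{itemize}
Under the hypotheses of Theorem \ref{main}, the controller \eqref{ctrl} with $n>n_0$ has the property in (ii). If it is started at $v(0)=g_n(0)T_ny^0$ instead, it produces exactly $u=K_nP_nx$.
\end{theorem}
\end{framed}

\begin{proof}
Taking $\nu=\omega+\epsilon/2$ shows that (ii) implies (iii). By Theorem \ref{nec}, (iii) implies (i).

Suppose that (i) holds. By Remark \ref{lag}, the hypotheses of Theorem \ref{main} can be met. Fix $n>n_0$ and connect \eqref{ctrl} to \eqref{abs}. The interconnection is well posed, as its state operator is a bounded perturbation of $\operatorname{diag}(A,0)$. Write $P_nx=(\pi_ny,\zeta)$. Applying $E_nL^{-1}$ to the first equation in \eqref{sys} gives $\frac{\rm d}{{\rm d}t}T_ny=-E_nw+T_nbu$. Combining this with \eqref{mom} and \eqref{ctrl}, we find that $\tilde v=v-g_n(0)T_ny-\zeta$ satisfies
\[
\dot{\tilde v}=(F_n-\gamma I)\tilde v,\qquad u=K_nP_nx+K_n(0,\tilde v).
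\]
So $\tilde v$ decays at a rate larger than $\gamma$, and it enters the equation $\dot x=(A+BK_nP_n)x+BK_n(0,\tilde v)$ as a forcing term. By Theorem \ref{main}(c), $x$ and $u$ decay at a rate larger than $\omega$, with a bound proportional to $\|x^0\|_X+\|v(0)\|$. Taking $z^0=0$ and $v(0)=0$ gives (ii). Taking $z^0=0$ and $v(0)=g_n(0)T_ny^0$ gives $\tilde v=0$, which is the last claim.
\end{proof}

\section{Examples}\label{s5}

The two examples below are analytical. They show how to find $\omega_0$ and, in the first case, how many memory variables suffice.

\subsection{Example 1: completely monotone kernels}

Let $k(t)=t^{\alpha-1}e^{-\kappa t}/\Gamma(\alpha)$ with $0<\alpha<1$ and $\kappa\ge0$. Then $\hat k(s)=(s+\kappa)^{-\alpha}$ has positive real part on $\CC^+_{-\kappa}$, so $|r|\le1/\eta$ there. Since $r$ has a branch point at $-\kappa$, we get $\omega_0=\kappa$. Thus the extra margin $1/\eta$, which is present for $\alpha=1$, disappears for every $\alpha<1$. For the Riesz kernels considered in \cite{KMR} we have $\kappa=0$. By Theorem \ref{nec}, no finite set of actuators can then give \eqref{pde} and its input a positive exponential decay rate.

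More generally, let $k\ne0$ be completely monotone and locally integrable on $[0,\infty)$. Suppose that $\omega_0>0$ and that $\hat k(s)=O(s^{-\alpha})$ as $s\to+\infty$, for some $\alpha\in(0,1]$. Then $\hat k$ is a Stieltjes function. A nonzero function is a Stieltjes function if and only if its reciprocal is a complete Bernstein function \cite[Theorem 7.3]{SSV}. Applying this twice shows that $1-\eta r=(1+\eta/\hat k)^{-1}$ is a Stieltjes function. It vanishes at infinity and is analytic on $\CC^+_{-\omega_0}$. So by the Stieltjes inversion formula there is a positive measure $\mu$ such that
\[
1-\eta r(\sigma-\gamma)=\int_{[\beta,\infty)}\frac{\dd\mu(t)}{\sigma+t}\qquad\text{for }\Re\sigma\ge0,\qquad\beta=\omega_0-\gamma .
\]

We approximate this integral by a dyadic multipole expansion, a device known from kernel compression, see \cite{AGH}. Fix an integer $l\ge1$. Let $t_j$ be the midpoint of $I_j=[2^j\beta,2^{j+1}\beta)$. For $t\in I_j$ and $\Re\sigma\ge0$,
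\[
\Big|\frac1{\sigma+t}-\sum_{i=0}^{l-1}\frac{(t_j-t)^i}{(\sigma+t_j)^{i+1}}\Big|=\Big|\frac{t_j-t}{\sigma+t_j}\Big|^l\frac1{|\sigma+t|}\le\frac{3^{-l}}t .
\]
Use this expansion on $I_0,\dots,I_{l-1}$ and discard the part $t\ge T$, where $T=2^l\beta$. The discarded part is at most
\[
\int_{[T,\infty)}\frac{\dd\mu(t)}t\le2\int\frac{\dd\mu(t)}{T+t}\le CT^{-\alpha}.
\]
The resulting $\ell_n$ lies in $G_n=\operatorname{span}\{\theta^ie^{-t_j\theta}\mid0\le i,j<l\}$. So $N_n=l^2$ and $\varepsilon_n\le C2^{-\alpha\sqrt{N_n}}$.

Now let $\Omega$ be a convex polygon or polyhedron. Let $H_n$ consist of the piecewise linear finite elements on shape-regular meshes of size $h$. Then $\delta_n\le Ch$, by \eqref{dual}, $H^2$ regularity and the interpolation estimate. Under \eqref{haut} and for $Q=\operatorname{diag}(Q_0,0)$, Theorem \ref{main} gives, for small $h$ and large $N_n$,
\[
\|K_nP_n-K\|_{X\to\CC^m}\le C\big(h+2^{-\alpha\sqrt{N_n}}\big).
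\]
Hence $O(\log^2(1/h))$ memory variables per node suffice for a gain error $O(h)$ and an excess cost $O(h^2)\|x^0\|_X^2$.

\subsection{Example 2: memory of finite length}

Let $k=1$ on $(0,1)$ and $k=0$ elsewhere. The transform $\hat k(s)=(1-e^{-s})/s$ is entire and tends to zero at infinity in every right half-plane. So each right half-plane contains only finitely many poles of $r$, and $-\omega_0$ is the largest real part of a pole. The poles are the nonzero roots of $\eta s+1=e^{-s}$. There are infinitely many, by Hadamard's factorization theorem. None has $\Re s\ge0$, since there $|\eta s+1|>1\ge|e^{-s}|$ for $s\ne0$. Therefore $0<\omega_0<\infty$: the attainable rates are bounded although the kernel has compact support.

The poles satisfy $\Re s=-\log|\eta s+1|$, so $r$ is not analytic on any sector that opens to the right with an angle larger than $\pi$. Theorems \ref{main} and \ref{equiv} nevertheless apply for each $\omega\in(0,\omega_0)$ at which \eqref{haut} holds, for instance with the spaces in Remark \ref{lag}.

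\section{Conclusion}\label{s6}

For every kernel satisfying \eqref{ker}, a rate $\omega>0$ can be exceeded by both the temperature and the input exactly when $\omega<\omega_0$ and \eqref{haut} holds. Whenever this is the case, a finite-dimensional controller achieving it can be computed from the matrix Riccati equation \eqref{aren}. The kernel only has to be approximated in the sense that $r_n$ is uniformly close to $r$ on a half-plane. No positivity or monotonicity has to be preserved.

The bound \eqref{rate} has been proved for weights of the form $\operatorname{diag}(Q_0,0)$, and we do not claim that it is optimal. The assumption $\eta>0$ is used throughout, starting with Proposition \ref{char}. Boundary inputs, and the advection terms considered in \cite{SN} and \cite{KMR}, are not covered. With advection, Theorem \ref{nec} would need a new proof, since ours separates the modes of the Laplacian.

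\end{document}
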